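\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\dd}{\mathrm{d}}
\title{Anytime Monte Carlo by Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain stopped at a real-time deadline tends to be caught in a state that is slow to update. Murray, Singh and Lee showed that when several chains share a processor, the stationary distribution of the computation confines this bias to the chain being updated. This work gives a short proof of their theorem. We attach the duration and outcome of the unfinished update to the state. The time already spent on the update is then uniform on a circle, and advancing the clock rotates that circle. The proof uses four random variables, and needs no transition kernel calculation, no integration along sample paths and no renewal theory. Hold times need not have a density, and may be dependent on the outcome of the update. The same rotation also removes the assumption of a minimal hold time.
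\end{abstract}

\section{Introduction}

Deadlines are a convenient way to keep the processors of a distributed Monte Carlo computation in step. They have a statistical cost, however. If the time needed for a Markov chain Monte Carlo (MCMC) update depends on the current state, then the state found at the deadline is length-biased. \citet{MSL} remove the bias by updating $K+1$ chains in turn and discarding the one that the deadline interrupts. The method rests on their main theorem, which gives the stationary distribution of the computation for one chain (their Proposition~1) and for $K+1$ chains (their Proposition~5). Under this distribution, the $K$ waiting states are independent draws from the target.

Their proof writes out the transition kernel over a short interval as a mixture of a jump kernel and a no-jump kernel, and integrates each against the proposed distribution. A hold time density is assumed for convenience, and the calculation is carried out once for one chain and again for $K+1$. \citet{ASM} use a calculation of the same kind for chains with different targets.

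The main contribution of the present work is a proof that replaces these calculations with two observations: a rotation preserves the uniform distribution on a circle, and an update that has only just begun is not yet length-biased. As a second contribution, we use the same construction to drop the lower bound on hold times and to say when the stationary distribution is unique.

The single-chain formula is classical in the theory of semi-Markov processes. \citet{PS} study existence and uniqueness of stationary measures, and \citet{McD} simplifies and extends the existence results. The shortest earlier argument that we know is the cycle formula of Palm theory and regenerative processes \citep[see][]{Asm,Tho}, with which we compare ours in Section~\ref{sec:discussion}. From that theory we borrow the device of placing the origin uniformly in a length-biased interval. \citet{ADMR} treat a discrete-time relative of the problem.

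The other ingredient comes from the design of MCMC algorithms. A uniform variable under the graph of a function is the basis of slice sampling \citep{Neal03}, and \citet{ME} and \citet{Neal20} update uniform auxiliary variables by translation with wraparound. Our observation is that the passage of real time is itself such an update.

Section~\ref{sec:framework} sets out the model and the theorem. Section~\ref{sec:methods} describes the method and two supplements, and Section~\ref{sec:examples} gives examples. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss and conclude. All proofs are in Appendix~\ref{sec:proofs}, and none relies on a cited result.

\section{Framework\label{sec:framework}}

Let $\mathbb{X}$ be a measurable space. An update from $x\in\mathbb{X}$ takes a \emph{hold time} $H$ and returns a new state $Y$, with joint distribution $Q(\dd h,\dd y\mid x)$. The kernel $Q$ does not change over time. Write $\kappa(\dd y\mid x)$ for its second marginal, and $\bar F(l\mid x)$ for the probability that $H>l$. The \emph{target} $\pi$ is a probability distribution with $\pi\kappa=\pi$. We assume that
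\begin{enumerate}
\item[(i)] $H>\epsilon$ for a constant $\epsilon>0$, and
\item[(ii)] $m:=\int\mathbb{E}[H\mid x]\,\pi(\dd x)<\infty$.
\end{enumerate}
These are the assumptions of \citet{MSL}, except that (ii) is weaker than their condition $\sup_x\mathbb{E}[H\mid x]<\infty$.

In real time, the computation is described by its current state $X(t)$ and the \emph{lag} $L(t)$, the time spent so far on the current update. To start from a pair $(x,l)$ with $l\ge0$ and $\bar F(l\mid x)>0$, set $X_0=x$ and draw $(H_0,X_1)$ from $Q(\cdot\mid x)$ conditioned on $H_0>l$. For $n\ge1$, draw $(H_n,X_{n+1})$ from $Q(\cdot\mid X_n)$. With $T_0=-l$ and $T_{n+1}=T_n+H_n$, put
\[
(X,L)(t):=(X_n,\,t-T_n)\qquad\text{for }T_n\le t<T_{n+1}.
\]
This is a time-homogeneous Markov process: given the current state, all that the past reveals about the unfinished update is that its hold time exceeds the lag.

\begin{prop}\label{prop:single}
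The anytime distribution
\begin{equation}
\alpha(\dd x,\dd l):=\frac{1}{m}\,\bar F(l\mid x)\,\pi(\dd x)\,\dd l\label{eq:alpha}
\end{equation}
is stationary for $(X,L)(t)$.
\end{prop}

\begin{cor}\label{cor:single}
Under $\alpha$, the state has distribution $\alpha(\dd x)=m^{-1}\,\mathbb{E}[H\mid x]\,\pi(\dd x)$. Given that the lag is less than $\epsilon$, it has distribution $\pi$.
\end{cor}

In stationarity, then, a deadline weights each state by the mean time needed to update it.

\subsection{Removing the length bias}

Now let $K+1$ chains queue for one processor, with states $x^{1:K+1}$. The last in the list is the one being updated. When its update finishes, the outcome goes to the first position and the others move along:
\begin{equation}
(x^1,\ldots,x^K,x^{K+1})\longmapsto(Y,x^1,\ldots,x^K)\quad\text{after time }H,\qquad(H,Y)\sim Q(\cdot\mid x^{K+1}).\label{eq:queue}
\end{equation}
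Let $(X^{1:K+1},L)(t)$ be the real-time process built from this update as above, and let $\Pi:=\pi^{\otimes(K+1)}$. The main theorem of \citet{MSL} is the following.

\begin{prop}\label{prop:multiple}
The distribution
\[
A(\dd x^{1:K+1},\dd l):=\alpha(\dd x^{K+1},\dd l)\prod_{k=1}^{K}\pi(\dd x^k)
\]
is stationary for $(X^{1:K+1},L)(t)$.
\end{prop}

\begin{cor}\label{cor:multiple}
Under $A$, the states have distribution $\alpha(\dd x^{K+1})\prod_{k=1}^K\pi(\dd x^k)$. Given that the lag is less than $\epsilon$, they have distribution $\Pi$.
\end{cor}

Discarding the interrupted chain therefore leaves $K$ independent samples from $\pi$.

\section{Methods\label{sec:methods}}

\subsection{Rotating the lag}

Suppose that we are told the starting state $X$, the duration $H$ and the outcome $Y$ of the update in progress. Under $\alpha$, the lag is then uniform on $[0,H)$. Join the ends of this interval to form a circle. Advancing the clock by $\Delta\le\epsilon$ rotates the lag around the circle, which leaves the joint distribution unchanged.

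The computation differs from this rotation in one respect: if the lag wraps around, it reports $Y$ instead of $X$. The lag has wrapped exactly when it lands in $[0,\Delta)$. This arc has the same length on every circle, so landing in it carries no length bias. On that event $X$ and $Y$ both have distribution $\pi$, and it makes no difference which is reported. This is the whole proof of Proposition~\ref{prop:single}.

\citet{MSL} remark that the formula for $K+1$ chains is the formula for one chain with its ingredients replaced. We take this as the proof of Proposition~\ref{prop:multiple}. The new state in \eqref{eq:queue} is again a list of independent draws from $\pi$, so no second calculation is needed.

\subsection{Removing the minimal hold time}

This subsection and the next are supplements, and the main theorem does not depend on them. If the circle is made from $n$ consecutive updates rather than one, the chance of wrapping around within time $t$ is at most $t/(nm)$. For large $n$ it no longer matters what happens at the join, so $\epsilon$ is not needed.

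\begin{prop}\label{prop:general}
Replace assumption (i) by $H>0$. Started from $\alpha$ and $A$ respectively, the two processes almost surely make finitely many jumps in each bounded interval, and Propositions~\ref{prop:single} and~\ref{prop:multiple} remain true.
\end{prop}

\subsection{Uniqueness considerations}

\citet{MSL} speak of \emph{the} stationary distribution, and what they prove is stationarity, as stated above. Uniqueness needs a further hypothesis, which the following converse identifies. For earlier results of this type, see \citet{PS} and \citet{ADMR}.

\begin{prop}\label{prop:converse}
Under assumption (i), every stationary distribution of $(X,L)(t)$ has the form \eqref{eq:alpha}, with $\pi$ replaced by some $\kappa$-invariant distribution and $m$ by its mean hold time. In particular, $\alpha$ is the only stationary distribution if $\pi$ is the only invariant distribution of $\kappa$. Likewise, $A$ is the only one if $\Pi$ is the only invariant distribution of the update \eqref{eq:queue}.
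\end{prop}

\section{Examples\label{sec:examples}}

\subsection{Gamma hold times}

The simulation study of \citet{MSL} takes $\pi=\mathrm{Gamma}(k,\theta)$ and $H\mid x\sim\mathrm{Gamma}(x^p/\theta,\theta)$, for $p\in\{0,1,2,3\}$. These hold times have no positive lower bound, and their conditional mean $x^p$ is unbounded when $p\ge1$, so the model lies outside the original assumptions. As $m$ is finite, Proposition~\ref{prop:general} covers it.

\subsection{Chains with different targets}

Let chains $j=1,\ldots,\Lambda$ have their own targets $\pi_j$, survival functions $\bar F_j$ and mean hold times $m_j$, and update them cyclically. Include the index $j$ of the working chain in the state. An update preserves the product of the $\pi_j$ and the uniform distribution of the index, so Proposition~\ref{prop:single} gives the stationary distribution
\[
\frac{\bar F_j(l\mid x^j)\,\dd l}{m_1+\cdots+m_\Lambda}\prod_{i=1}^{\Lambda}\pi_i(\dd x^i).
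\]
This recovers Proposition~3.1 of \citet{ASM}.

\subsection{A periodic chain\label{sec:periodic}}

Let $\mathbb{X}=\{0,1\}$ and $Y=1-x$, with hold times independent of the state. The chain is irreducible and $\pi$ is uniform. For $K=2$, however, the update \eqref{eq:queue} exchanges $(0,1,0)$ and $(1,0,1)$. Applying Proposition~\ref{prop:single} to the uniform distribution on these two points gives a second stationary distribution, under which the waiting chains always disagree. Thus Harris recurrence of $\kappa$ alone ensures neither uniqueness of $A$ nor convergence to it.

\section{Discussion\label{sec:discussion}}

Compared with the proof of \citet{MSL}, ours does without the conditional probability of a jump, the jump and no-jump kernels, the four integrals against them, and the hold time density.

The closer comparison is with the cycle formula. Let $Z(s)$ be the real-time process started from $\pi$ with zero lag, and $P_t$ its transition kernel. That argument first establishes, for bounded $f$, the representation
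\[
m\,\alpha P_tf=\mathbb{E}\int_t^{H_0+t}f(Z(s))\,\dd s.
\]
It then shows that the process seen from the random time $H_0$ is a copy of $Z$, splits the integral, and cancels the part over $[H_0,H_0+t]$ against the part over $[0,t]$. The underlying reason for stationarity is the same in both proofs: what leaves the end of one update enters the start of the next. The rotation expresses this with a single update, and needs neither the representation, nor the restarted process, nor the cancellation of integrals. The saving is smaller than that over the kernel calculation, and it uses assumption (i), which the theorem provides and the cycle formula does not need. We make no claim that the proof of Proposition~\ref{prop:general} is simpler than the cycle formula. Nor have we compared proofs with \citet{PS} or \citet{McD}, whose papers we know only from their abstracts.

Convergence from an arbitrary starting point is a separate question, for which \citet{MSL} appeal to Markov renewal theory. We do not treat it here. Section~\ref{sec:periodic} shows that some care is needed over its hypotheses when there are several chains.

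\section{Conclusion\label{sec:conclusion}}

Once the duration and outcome of the current update are included in the state, a short passage of real time is a rotation, followed by the replacement of one $\pi$-distributed variable with another. Both steps preserve the anytime distribution. Applied to a queue of chains, this proves the theorem on which anytime Monte Carlo is based.

\appendix

\section{Proofs\label{sec:proofs}}

\subsection{The main theorem}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
By the Markov property, it suffices to show that $\alpha$ is preserved over any time $\Delta\in(0,\epsilon]$. Draw $(X,H,Y,L)$ from the probability distribution
\begin{equation}
\frac{1}{m}\,\pi(\dd x)\,Q(\dd h,\dd y\mid x)\,\mathbb{I}\{0\le l<h\}\,\dd l.\label{eq:joint}
\end{equation}
Then $(X,L)\sim\alpha$ and, given $(X,L)=(x,l)$, the pair $(H,Y)$ follows $Q(\cdot\mid x)$ conditioned on $H>l$. So these variables describe the first update of the process started from $\alpha$.

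Let $L':=(L+\Delta)\bmod H$. Given $(X,H,Y)$, the lag $L$ is uniform on $[0,H)$, and hence so is $L'$. Thus $(X,H,Y,L')$ also has distribution \eqref{eq:joint}.

If $L+\Delta<H$, there is no jump by time $\Delta$, and $L'=L+\Delta\ge\Delta$. Otherwise there is exactly one, as hold times exceed $\Delta$, and $L'=L+\Delta-H<\Delta$. Therefore
\begin{equation}
(X,L)(\Delta)=\begin{cases}(X,L')&\text{if }L'\ge\Delta,\\(Y,L')&\text{if }L'<\Delta.\end{cases}\label{eq:step}
\end{equation}

For $l<\Delta$, the constraint $l<h$ in \eqref{eq:joint} holds automatically. So, given $L'<\Delta$, the pair $(X,Y)$ is independent of $L'$, with $X\sim\pi$ and $Y\sim\pi\kappa=\pi$. We may therefore replace $Y$ by $X$ in \eqref{eq:step} without changing the distribution, which leaves $(X,L')\sim\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Integrating $l$ out of \eqref{eq:joint} leaves the factor $h$, which gives the first claim. The second was shown in the last paragraph above, with $\Delta=\epsilon$.
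\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multiple} and Corollary~\ref{cor:multiple}]
If $X^{1:K+1}\sim\Pi$, then $Y$ in \eqref{eq:queue} has distribution $\pi$ and is independent of $X^{1:K}$, so that $(Y,X^{1:K})\sim\Pi$. The hold time of this update has survival function $\bar F(l\mid x^{K+1})$, and mean $m$ under $\Pi$. Proposition~\ref{prop:single}, applied on $\mathbb{X}^{K+1}$, shows that
\[
\frac1m\,\bar F(l\mid x^{K+1})\,\Pi(\dd x^{1:K+1})\,\dd l=A(\dd x^{1:K+1},\dd l)
\]
is stationary. Corollary~\ref{cor:single}, applied on the same space, is Corollary~\ref{cor:multiple}.
\end{proof}

\subsection{The supplements}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The passage from one chain to $K+1$ did not use $\epsilon$, so consider one chain. Let $\mathbb{P}$ be the distribution of the trajectory $\omega=(X_i,H_i)_{i\ge0}$ started from $X_0\sim\pi$ with $T_0=0$, and let $Z(s)$ be its state and lag at time $s$. Since $X_i\sim\pi$, the trajectory from step $i$ onward also has distribution $\mathbb{P}$. As in \eqref{eq:joint}, the process started from $\alpha$ has trajectory and initial lag distributed as
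\begin{equation}
m^{-1}\,\mathbb{P}(\dd\omega)\,\mathbb{I}\{0\le l<H_0\}\,\dd l.\label{eq:path}
\end{equation}

Under $\mathbb{P}$, the sum $R=\sum_{i\ge1}H_i$ has the same distribution as $H_0+R$, so $\mathbb{E}[e^{-R}(1-e^{-H_0})]=0$. Since $H_0>0$, this forces $R=\infty$ almost surely under $\mathbb{P}$, and hence under \eqref{eq:path}. This is the first claim.

Fix $n\ge1$, and draw $(\omega,S)$ from
\[
(nm)^{-1}\,\mathbb{P}(\dd\omega)\,\mathbb{I}\{0\le s<T_n\}\,\dd s.
\]
For each $i<n$, given $T_i\le S<T_{i+1}$, the trajectory from step $i$ onward and the lag $S-T_i$ have distribution \eqref{eq:path}. Hence $(Z(S+t))_{t\ge0}$ is the process started from $\alpha$. Fix $t$ and let $S':=(S+t)\bmod T_n$. Given $\omega$, both $S$ and $S'$ are uniform on $[0,T_n)$, so $Z(S')\sim\alpha$. Moreover $S'=S+t$ unless $S\ge T_n-t$, an event of probability at most $t/(nm)$. The distribution of the process at time $t$ is thus within $t/(nm)$ of $\alpha$ in total variation. It does not depend on $n$, so it equals $\alpha$.
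\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $\nu$ be stationary. We have $L(t)\ge t$ exactly when there is no jump in $(0,t]$, and $\bar F(l\mid x)=1$ for $l<\epsilon$. So, for measurable $B\subseteq\mathbb{X}$ and $I\subseteq[0,\epsilon)$, and $t\ge0$,
\begin{equation}
\nu(B\times(t+I))=\int_{B\times I}\bar F(l+t\mid x)\,\nu(\dd x,\dd l).\label{eq:shift}
\end{equation}
When $t+I\subseteq[0,\epsilon)$ the integrand is one. The finite measure $\nu(B\times\cdot)$ is therefore translation invariant within $[0,\epsilon)$, and so is a multiple of Lebesgue measure there. Hence $\nu=c\,\mu(\dd x)\,\dd l$ on $\{l<\epsilon\}$, for a constant $c\ge0$ and a probability distribution $\mu$. Substituting this into \eqref{eq:shift} with $t=\epsilon,2\epsilon,\ldots$ gives
\[
\nu(\dd x,\dd l)=c\,\bar F(l\mid x)\,\mu(\dd x)\,\dd l
\]
everywhere. As $\nu$ has mass one, $c>0$ and $1/c$ is the mean hold time under $\mu$.

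The proof of Proposition~\ref{prop:single} uses invariance only in the equality $\pi\kappa=\pi$. Run with $\mu$ in place of $\pi$, it shows that the distribution at time $\epsilon$, restricted to $\{l<\epsilon\}$, is $c\,(\mu\kappa)(\dd x)\,\dd l$. Stationarity now gives $\mu\kappa=\mu$. The claim for $A$ is the same statement on $\mathbb{X}^{K+1}$.
\end{proof}

\end{document}
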